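# The price of accuracy in distributed constrained optimal consensus: sharp travel bounds on switching networks of unknown size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent systems; Optimal consensus; Set constraint; Rendezvous; Competitive ratio

**Abstract.** Mobile agents are to meet at a point of a common convex set that minimizes the sum of their costs. We determine how far they must travel when the network is uniformly jointly connected and they know neither their exact number nor the connectivity period. For at most $N$ agents, normalized convex Lipschitz costs on a compact set, and tolerance $0\le\varepsilon\le1/16$, the least worst-case travel per agent is of order
$$\min\Big\{N,\ \frac1\varepsilon+\sqrt{\frac{\log N}{\varepsilon}}\Big\}$$
in every fixed dimension. When the costs are the distances from the starting points and the tolerance is relative, the same expression gives the best ratio between the distance travelled and the centralized optimum. Exact optimality thus costs a factor of order $N$. If any feasible meeting point is accepted, the best ratio is of order $\sqrt{\log N}$, uniformly in the dimension. The lower bounds hold for all distributed protocols, including randomized ones. The upper bounds are attained by deterministic protocols that use distinct labels and unrestricted messages.

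## 1. Introduction

In optimal consensus, agents use local communication to agree on a minimizer of the sum of their convex costs. Protocols for switching networks are available in discrete time (Nedić, Ozdaglar, & Parrilo, 2010; Wang & Ren, 2016) and in continuous time (Shi, Johansson, & Hong, 2013). Qiu, Liu, and Xie (2016) treated non-smooth costs and a common constraint set by combining averaging, projection and a subgradient term with diminishing gain. Their protocol needs neither the number of agents nor the connectivity period.

The example that motivates Qiu et al. is a fleet of aerial vehicles that must meet inside a safe region, at the point with the least aggregate distance from their starting positions. This distance is what the fleet would fly if it knew the answer in advance. A convergence theorem does not bound what the fleet actually flies, and for the three-term protocol that distance can be infinite (Section 5).

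Complexity lower bounds in this field usually count communication rounds or oracle calls (Olshevsky & Tsitsiklis, 2010; Scaman, Bach, Bubeck, Lee, & Massoulié, 2018). Motion has been studied for averaging systems (Chazelle, 2011) and for local robot formation strategies (Kempkes, 2012). Notarstefano and Bullo (2006) approach minimum-time rendezvous by flooding data while moving toward the current estimate. Closest to our question are the trade-offs between accuracy and stability for mobile centers and medians (Bereg, Bhattacharya, Kirkpatrick, & Segal, 2006; Durocher & Kirkpatrick, 2009). These concern a single, fully informed facility that follows moving clients. To our knowledge, none of these works determines the travel that distributed optimization itself requires.

In this paper we determine it, over all protocols. The difficulty is that a group of agents that has heard from nobody else may be the whole network. It must therefore move to its own optimum, and move again when it learns of another group.

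There are three contributions. First, we find the order of the least travel for non-smooth convex Lipschitz costs in fixed dimension, jointly in the number of agents and the tolerance. Second, for distance costs we prove the same law relative to the optimum of each instance, for an arbitrary closed convex constraint set. In particular, a fleet that insists on the exact minimum-distance meeting point can be forced to fly a factor of order $N$ more than that distance. Third, we show that the optimal ratio for rendezvous with no accuracy requirement is of order $\sqrt{\log N}$ in all dimensions. We do not attempt to economize on memory or communication.

Section 2 collects preliminaries, and Section 3 formulates the problems and states the results. Section 4 contains the proofs. Examples and conclusions follow in Sections 5 and 6.

Throughout, $|x|$ is the Euclidean norm of a vector and $|S|$ is the cardinality of a finite set. Logarithms are to base 2, and $\mathbb E$ denotes expectation.

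## 2. Preliminaries

### 2.1. Graphs and hierarchies

A network on a set $\mathcal V$ of $n$ agents is a time-varying undirected graph with finitely many switches in each bounded interval. It is *uniformly jointly connected* if, for some $T>0$, the union of the graphs over every interval $[t,t+T)$ is connected.

A *hierarchy* is a family of nonempty subsets of $\mathcal V$ that contains $\mathcal V$ and all singletons, and in which any two members are nested or disjoint. Each member $S\ne\mathcal V$ has a *parent* $S^+$, the smallest member that strictly contains it. The children of a non-singleton member partition it.

Every hierarchy can be enlarged to a *binary* one. This has $n-1$ non-singleton members $S$, each with two children $A,B$, named so that $|B|\le|A|$. We call $B$ the *light* child. Since $|S|\ge2|B|$, an agent belongs to at most $\log n$ light children.

### 2.2. Convex sets and convex functions

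Let $\mathbb E_{\rm ball}$ and $\mathbb E_{\rm sph}$ denote uniform averages over $\{|\zeta|\le\delta\}$ and $\{|\zeta|=\delta\}$ in $\mathbb R^m$. The first lemma underlies the use of Steiner points in convex body chasing (Bubeck, Klartag, Lee, Li, & Sellke, 2020; Sellke, 2020).

**Lemma 1.** *If $\varphi\ge0$ is Lipschitz on $\{|\zeta|\le\delta\}$, then $|\mathbb E_{\rm ball}\nabla\varphi|\le(m/\delta)\,\mathbb E_{\rm sph}\varphi$.*

**Proof.** By the divergence theorem, $\mathbb E_{\rm ball}\nabla\varphi=(m/\delta)\,\mathbb E_{\rm sph}[\varphi(\zeta)\zeta/\delta]$. □

A sum of distances can be flat, and it has no preferred length scale at which to regularize it. We therefore add a scale variable $s$. The resulting minimizer is a geometric quantile (Chaudhuri, 1996) in one extra dimension, in the spirit of joint estimation of location and scale (Huber, 1981).

Let $X\subseteq\mathbb R^m$ be nonempty, closed and convex. Let $0<\eta\le1/4$ and $|\zeta|\le\eta^2$. For $p_i\in\mathbb R^m$ and $w=(z,s)\in X\times\mathbb R$, put
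$$g_i(w)=\sqrt{|z-p_i|^2+s^2}-\eta s-\langle\zeta,z-p_i\rangle. \tag{1}$$

**Lemma 2.** *Let $B$ be a nonempty finite index set, $G=\sum_{i\in B}g_i$ and $F(z)=\sum_{i\in B}|z-p_i|$. Then $g_i\ge0$, and $G$ attains its minimum $\Phi$ on $X\times\mathbb R$. Every minimizer $w=(z,s)$ has the following properties.*

*(i) $\Phi\le(1+|\zeta|)\min_XF$ and $F(z)\le(1+4\eta^2)\min_XF$.*

*(ii) If $w'=(z',s')\in X\times\mathbb R$ and $E=G(w')-\Phi$, then*
$$|B|\,|z'-z|\le3E+\frac8\eta\sqrt{E(\Phi+E)}. \tag{2}$$

**Proof.** Put $q_i=(p_i,0)$ and $\xi=(\zeta,\eta)$. Since $|\xi|\le1/2$, we have $g_i(w)\ge|w-q_i|/2$. This gives nonnegativity and the existence of a minimizer.

(i) For every $z$ and $s$, the Cauchy–Schwarz inequality gives
$$g_i(z,0)\le(1+|\zeta|)|z-p_i|,\qquad g_i(z,s)\ge\big(\sqrt{1-\eta^2}-\eta^2\big)|z-p_i|\ge(1-2\eta^2)|z-p_i|.$$
Both claims follow, since $(1+\eta^2)/(1-2\eta^2)\le1+4\eta^2$.

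(ii) Write $h=w'-w=(y,\tau)$, $r_i=|w-q_i|$ and $r_i'=|w'-q_i|$. By optimality there are subgradients $\nu_i=(\nu_i^z,\nu_i^s)$ of $|\cdot-q_i|$ at $w$ whose mean has the form $(\bar\nu,\eta)$ and satisfies
$$\lambda:=\langle\bar\nu-\zeta,y\rangle\ge0.$$
They obey $|\nu_i|\le1$, $w-q_i=r_i\nu_i$ and $\langle\nu_i,w-q_i\rangle=r_i$.

We may assume that $\nu_i^s\ge0$ for all $i$. Indeed, if $s\ne0$, the numbers $\nu_i^s=s/r_i$ have a common sign and positive mean. If $s=0$, they vanish unless $q_i=w$, and the subgradients with $q_i=w$ can all be replaced by their average.

Define
$$b_i=r_i'-\langle\nu_i,w'-q_i\rangle\ge0,\qquad d_i=w'-q_i-r_i'\nu_i=h-(r_i'-r_i)\nu_i.$$
Direct expansion gives
$$E=|B|\lambda+\sum_ib_i,\qquad |d_i|^2\le2r_i'b_i.$$
Let $a$ be the mean of the $|d_i|$. Since $\sum_ir_i'\le2(\Phi+E)$, the Cauchy–Schwarz inequality yields $|B|a\le2\sqrt{E(\Phi+E)}$. This proves (2) when $a\ge\eta|h|/4$.

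Suppose that $a<\eta|h|/4$. Average the last coordinate of $h=d_i+(r_i'-r_i)\nu_i$, using $|r_i'-r_i|\le|h|$ and $\nu_i^s\ge0$. We obtain
$$|\tau|\le a+\eta|h|\le\tfrac54\eta|h|,\qquad\text{hence}\qquad |y|^2\ge0.9|h|^2.$$
Moreover, $\nu_i^sy-\tau\nu_i^z=\nu_i^sd_i^z-d_i^s\nu_i^z$ has norm at most $|d_i|$. Averaging gives $|\eta y-\tau\bar\nu|\le a$. Taking the inner product with $y$,
$$\eta|y|^2\le a|h|+|\tau|\big(\lambda+|h|/16\big).$$
After division by $\eta|h|$, this gives $0.9|h|\le(\frac14+\frac5{64})|h|+\frac54\lambda$. Thus $|h|\le3\lambda$ and $|B||h|\le3E$. □

## 3. Problem formulation and main results

Agent $i$ has dynamics $\dot x_i=u_i$ in $\mathbb R^m$, a starting point $x_i(0)=p_i$ and a convex cost $f_i$. It also has a label. Labels are distinct positive integers, not necessarily consecutive. Initially an agent knows its own data and the common constraint set $X$. Linked agents may exchange arbitrary messages. An *instance* consists of these data and a network.

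**Assumption 1.** The network is uniformly jointly connected.

A *protocol* is any rule, possibly randomized, that produces locally integrable controls and is distributed in the following sense.

**Assumption 2.** Suppose that two instances with the same $X$ contain a set $S$ of agents with the same labels, starting points, costs and mutual links during $[0,t)$. Suppose also that in both instances $S$ has no link to other agents during $[0,t)$. Then the trajectories of $S$ on $[0,t]$ have the same law in both.

This expresses that the agents are not told $n$ or $T$. They may be told an upper bound $N$ on $n$.

Write $F_S=\sum_{i\in S}f_i$, $F=F_{\mathcal V}$ and $F^*=\min_XF$. The *total travel* is
$$\ell=\sum_i\int_0^\infty|u_i(t)|\,dt.$$
In both problems below, on every instance with $n\le N$, all $x_i(t)$ must converge almost surely to a common point $x_\infty\in X$.

**Problem 1 (convex costs).** The set $X$ is compact and convex with diameter at most 1, each $p_i$ lies in $X$, and each $f_i$ is convex and 1-Lipschitz on $X$. We require $F(x_\infty)\le F^*+\varepsilon n$. Let $D_m(N,\varepsilon)$ be the infimum of the numbers $d$ for which some such protocol guarantees $\mathbb E\ell\le dn$.

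**Problem 2 (distance costs).** The set $X$ is nonempty, closed and convex, the $p_i$ are arbitrary, and $f_i(z)=|z-p_i|$. We require $F(x_\infty)\le(1+\varepsilon)F^*$. Let $R_m(N,\varepsilon)$ be the infimum of the numbers $r$ for which some such protocol guarantees $\mathbb E\ell\le rF^*$. Define $R_m(N,\infty)$ in the same way, without the requirement on $F(x_\infty)$.

Other known diameters and Lipschitz constants reduce to Problem 1 by scaling. In Problem 2 we always have $\ell\ge F^*$, and a central planner attains equality.

Put
$$\Lambda(N,\varepsilon)=\min\Big\{N,\ \frac1\varepsilon+\sqrt{\frac{\log N}\varepsilon}\Big\},\qquad\Lambda(N,0)=N.$$

**Theorem 1.** *Under Assumptions 1 and 2, there are absolute constants $c_0,C_0>0$ such that for all $m\ge1$, $N\ge2$ and $0\le\varepsilon\le1/16$, both $D_m(N,\varepsilon)$ and $R_m(N,\varepsilon)$ lie between*
$$c_0\,\Lambda(N,\varepsilon)\qquad\text{and}\qquad C_0\,m\,\Lambda(N,\varepsilon).$$
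*More precisely, there are deterministic protocols that do not use $N$, bring all agents to rest at $x_\infty$ in finite time, and satisfy*
$$\ell\le n\,\min\Big\{n,\ 1+\frac{4m}\varepsilon+4\sqrt{\frac{\log n}\varepsilon}\Big\}\quad\text{in Problem 1}, \tag{3}$$
$$\ell\le F^*\min\Big\{3n,\ 8+\frac{5m}\varepsilon+33\sqrt{\frac{\log(2n)}\varepsilon}\Big\}\quad\text{in Problem 2}. \tag{4}$$
*For $\varepsilon=0$, only the first entry of each minimum applies.*

**Theorem 2.** *Under Assumptions 1 and 2, for all $m\ge1$ and $N\ge2$,*
$$\max\Big\{1,\ \tfrac12\Big\lfloor\sqrt{\tfrac12\log N}\Big\rfloor\Big\}\le R_m(N,\infty)\le17+160\sqrt{\log(2N)}.$$

**Remark 1.** The lower bounds use only two starting sites, and links that are never removed. The upper bounds use only that relayed information eventually reaches everyone, so they also hold on directed or delayed networks with that property. Ignorance of the exact $n$ is essential: agents that knew it could wait for all the data and then fly straight.

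## 4. Travel analysis

We first reduce the upper bounds to choosing a target for each group in a hierarchy. We then construct the targets, and finally prove the lower bounds.

### 4.1. The protocol

The *record* of an agent consists of its label, starting point and cost. Agent $i$ keeps the set $\mathcal K_i$ of agents whose records it holds, initially $\{i\}$. It follows three rules.

1. Initially, and whenever $\mathcal K_i$ grows, it issues an *announcement* containing its label, the current $\mathcal K_i$, and all earlier values of $\mathcal K_i$.
2. It relays all records and announcements over all available links.
3. When $\mathcal K_i=S$ and it holds an announcement of $S$ from every member of $S$, it adopts a target $c(S)\in X$. It moves straight toward its latest target at unit speed, and rests on arrival.

The targets are specified below. The third rule is similar to the stable vectors of Attiya, Bar-Noy, Dolev, Peleg, and Reischuk (1990). Call $S$ *confirmed* if each of its members announces $S$ at some time.

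**Lemma 3.** *The confirmed sets form a hierarchy. All agents come to rest at $c(\mathcal V)$ in finite time, and*
$$\ell\le\sum_i|p_i-c(\{i\})|+\sum_{S\ne\mathcal V}|S|\,|c(S)-c(S^+)|, \tag{5}$$
*where $S$ runs over the confirmed sets. An agent adopting $c(S)$ knows all confirmed subsets of $S$.*

**Proof.** Two confirmed sets that contain $j$ are both values of the increasing set $\mathcal K_j$, so they are nested. Singletons are confirmed. By Assumption 1 every record and announcement reaches every agent, so $\mathcal V$ is confirmed and everyone adopts $c(\mathcal V)$.

For each agent, consider the distance flown plus the distance to the current target. This quantity is constant between adoptions. At an adoption it rises by at most the displacement of the target. The sets adopted by $i$ form an increasing subchain of the confirmed sets containing $i$. The triangle inequality along the full chain, summed over $i$, gives (5).

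Finally, the announcements of $S$ list every subset of $S$ that its members ever announce. □

### 4.2. Averaged minimizers

Let $0<\varepsilon\le1/16$. In Problem 1, set $\delta=\varepsilon/2$, let $w=z$ range over $X$, and put
$$g_i^\zeta(w)=f_i(z)+\tfrac\varepsilon2|z-p_i|^2-\langle\zeta,z-p_i\rangle.$$
In Problem 2, set $\eta=\sqrt\varepsilon/2$ and $\delta=\eta^2$, and let $g_i^\zeta$ be given by (1).

For nonempty $S\subseteq\mathcal V$, let $\Phi_\zeta(S)$ be the minimum of $\sum_{i\in S}g_i^\zeta$. Let $w_\zeta(S)$ be a minimizer, with $z$-component $z_\zeta(S)$. For $B\subseteq S$, define the *excess*
$$E_\zeta(B,S)=\sum_{i\in B}g_i^\zeta\big(w_\zeta(S)\big)-\Phi_\zeta(B)\ \ge0.$$

The function $\zeta\mapsto\Phi_\zeta(S)$ is concave and finite on a neighborhood of $\{|\zeta|\le\delta\}$, hence Lipschitz on this ball. The vector $\sum_{i\in S}(p_i-z_\zeta(S))$ is a supergradient, so
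$$\nabla_\zeta\Phi_\zeta(S)=\sum_{i\in S}\big(p_i-z_\zeta(S)\big)\quad\text{for almost every }\zeta. \tag{6}$$
We can therefore define the target
$$c(S)=\mathbb E_{\rm ball}\,z_\zeta(S)\in X. \tag{7}$$

This target has the required accuracy. In Problem 1, comparison with a minimizer of $F_S$ gives $F_S(z_\zeta(S))\le\min_XF_S+\varepsilon|S|$. In Problem 2, Lemma 2(i) gives $F_S(z_\zeta(S))\le(1+\varepsilon)\min_XF_S$. By convexity, both bounds pass to $c(S)$.

Enlarge the hierarchy of confirmed sets to a binary one. By the triangle inequality, this does not decrease the right side of (5). For a member $S$ with children $A,B$, put
$$\Delta_\zeta(S)=\Phi_\zeta(S)-\Phi_\zeta(A)-\Phi_\zeta(B)=E_\zeta(A,S)+E_\zeta(B,S).$$
These nonnegative numbers telescope:
$$\Gamma_\zeta:=\sum_S\Delta_\zeta(S)=\Phi_\zeta(\mathcal V)-\sum_i\Phi_\zeta(\{i\}). \tag{8}$$

The next lemma is the reason for averaging in (7): it leaves only the motion of the light children to be estimated.

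**Lemma 4.** *With $S$ running over the non-singleton members and $B$ the light child of $S$,*
$$\ell\le\sum_i|p_i-c(\{i\})|+\frac m\delta\,\mathbb E_{\rm sph}\Gamma_\zeta+2\,\mathbb E_{\rm ball}\sum_S|B|\,|z_\zeta(B)-z_\zeta(S)|. \tag{9}$$

**Proof.** By (6) and (7),
$$\mathbb E_{\rm ball}\nabla_\zeta\Delta_\zeta(S)=|A|\big(c(A)-c(S)\big)+|B|\big(c(B)-c(S)\big).$$
Lemma 1 therefore gives
$$|A|\,|c(A)-c(S)|\le|B|\,|c(B)-c(S)|+\frac m\delta\,\mathbb E_{\rm sph}\Delta_\zeta(S).$$
Insert this in (5), and use (8) and Jensen's inequality. □

### 4.3. Upper bounds

**Proof of (3).** Each $g_i^\zeta$ varies by at most $1+\varepsilon\le2$ on $X$, so $\Gamma_\zeta\le2n$. Strong convexity gives
$$\Delta_\zeta(S)\ge E_\zeta(B,S)\ge\tfrac\varepsilon2|B|\,|z_\zeta(B)-z_\zeta(S)|^2.$$
Since $\sum_S|B|\le n\log n$, the Cauchy–Schwarz inequality yields
$$\sum_S|B|\,|z_\zeta(B)-z_\zeta(S)|\le\sqrt{n\log n}\,\sqrt{4n/\varepsilon}.$$
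Substitution in (9) gives the second bound in (3).

The first bound holds because an agent adopts at most $n$ targets in a set of diameter at most 1. It also holds for $\varepsilon=0$, where in both problems we take $c(S)$ to be the least-norm minimizer of $F_S$ on $X$. □

**Proof of (4).** Fix $\zeta$ and omit it from the notation. Consider any collection of pairs $B\subseteq S$ such that

- the excesses $E(B,S)$ sum to at most $\Phi(\mathcal V)$, and
- each agent lies in at most $\log n$ of the sets $B$.

Since $g_i\ge0$,
$$\sum\Phi(B)\le\sum\sum_{i\in B}g_i\big(w(\mathcal V)\big)\le\Phi(\mathcal V)\log n.$$
Lemma 2(ii) and the Cauchy–Schwarz inequality now give
$$\sum|B|\,|z(B)-z(S)|\le\Big(3+\frac8\eta\sqrt{\log(2n)}\Big)\Phi(\mathcal V). \tag{10}$$

By (8) and Lemma 2(i), $\Gamma\le\Phi(\mathcal V)\le(1+\varepsilon/4)F^*$. Hence (10) applies to the light children and their parents. Also $\sum_i|p_i-c(\{i\})|\le(1+\varepsilon)F^*$. Thus (9) gives
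$$\ell\le(1+\varepsilon)F^*+\Big(1+\frac\varepsilon4\Big)\Big(\frac{4m}\varepsilon+6+32\sqrt{\frac{\log(2n)}\varepsilon}\Big)F^*,$$
which implies the second bound in (4).

For the first bound, including the case $\varepsilon=0$, note that the two children of $S$ contribute to (5) at most
$$F_A(c(A))+F_B(c(B))+F_S(c(S))\le2(1+\varepsilon)F^*.$$
Hence $\ell\le(2n-1)(1+\varepsilon)F^*\le3nF^*$. □

**Proof of the upper bound in Theorem 2.** The dimension entered only through Lemma 1. We avoid that lemma by changing targets less often. Use (1) with $\eta=1/4$ and $\zeta=0$, so that $\Phi(\mathcal V)\le F^*$. The points $z(S)$ are unique by (2).

Call $\lfloor\log|S|\rfloor$ the *rank* of $S$. Two disjoint subsets of $S$ cannot both have the rank of $S$. For confirmed $S$, the confirmed subsets of the same rank therefore form a chain. Let $\underline S$ be the smallest of them, and use the target $c(S)=z(\underline S)$. By Lemma 3 the agents can compute it.

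Let $\mathcal Q$ consist of the confirmed sets that have no larger confirmed superset of the same rank. This is a hierarchy in which ranks strictly increase from child to parent. Every confirmed $S$ has the same target as the member of $\mathcal Q$ of equal rank that contains it. Hence (5) holds with $\mathcal Q$ as the hierarchy. By the triangle inequality and $|Q|\le2|\underline Q|$, its last sum is at most
$$\sum_{Q\ne\mathcal V}|Q|\,|z(Q)-z(Q^+)|+4\sum_{|Q|>1}|\underline Q|\,|z(\underline Q)-z(Q)|. \tag{11}$$

We check that (10) applies to both sums. In each, an agent occurs at most $\log n$ times, because ranks strictly increase. In the first, the excesses $E(Q,Q^+)$ telescope to at most $\Phi(\mathcal V)$.

For the second, a child $C$ of $Q$ has smaller rank than $\underline Q$, so it lies inside $\underline Q$ or is disjoint from it. Thus $\underline Q$ is a union of children of $Q$. Superadditivity of $\Phi$ gives $E(\underline Q,Q)\le\sum_{C^+=Q}E(C,Q)$, so these excesses also sum to at most $\Phi(\mathcal V)$.

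Consequently (11) is at most $5\big(3+32\sqrt{\log(2n)}\big)F^*$. The first sum in (5) is at most $\frac54F^*$ by Lemma 2(i). □

### 4.4. Lower bounds

Fix a unit vector $\mathbf e$. In a *two-site instance*, $X$ is the segment from $0$ to $\mathbf e$, each $p_i$ is $0$ or $\mathbf e$, and $f_i(z)=|z-p_i|$. Links are only added, and the graph is eventually connected. Such an instance satisfies Assumption 1 and belongs to both problems.

Fix a protocol and a number $\gamma>0$. For an unlabelled two-site instance $I$ with $|I|\le N$ agents, assign distinct labels from $\{1,\dots,N\}$ uniformly at random. Define
$$\psi(I)=\mathbb E\langle\mathbf e,x_\infty\rangle,\qquad U(I)=\mathbb E\ell+\gamma(|I|-1),\qquad v(I)=U(I)/|I|.$$
We may assume that $U(I)$ is always finite, since otherwise there is nothing to prove.

The *imbalance* $b(I)$ is the number of agents starting at $\mathbf e$ minus the number starting at $0$. Then $F^*=(|I|-|b(I)|)/2$. If $b(I)>0$, then $F(\theta\mathbf e)-F^*=b(I)(1-\theta)$ for $\theta\in[0,1]$, and symmetrically if $b(I)<0$. So, for $b(I)\ne0$, the accuracy requirement of either problem implies
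$$\psi(I)\ge\tfrac34\ \text{ if }b(I)\ge4\varepsilon|I|,\qquad\psi(I)\le\tfrac14\ \text{ if }b(I)\le-4\varepsilon|I|. \tag{12}$$

**Lemma 5.** *If $|I|+|J|\le N$, there is a two-site instance $I\vee J$ on the disjoint union of their agents such that*
$$U(I\vee J)\ge U(I)+U(J)+|I|\,|\psi(I)-\psi(I\vee J)|+|J|\,|\psi(J)-\psi(I\vee J)|.$$

**Proof.** Choose $t$ so that, in each of $I$ and $J$, the expected travel after time $t$ is at most $\gamma/4$. Then
$$\sum_{i\in I}\big|\mathbb E\langle\mathbf e,x_i(t)\rangle-\psi(I)\big|\le\gamma/4,$$
and likewise for $J$. Run the two networks side by side, and add a permanent link between them at time $t$.

The labels of each part are uniformly distributed. By Assumption 2, each part has the same law up to time $t$ as it has alone. After time $t$, agent $i$ travels in expectation at least $|\mathbb E\langle\mathbf e,x_i(t)\rangle-\psi(I\vee J)|$. Adding these contributions gives the inequality for $\mathbb E\ell$ with an error of at most $\gamma$. The extra term in the definition of $U$ absorbs this error. □

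We apply Lemma 5 to whole families. Let $I_j$, $|j|\le K$, have a common size and imbalances $j\beta$. The *doubled* family is
$$I_j'=I_{j-1}\vee I_{j+1}\quad(|j|<K),\qquad I'_{\pm K}=I_{\pm K}\vee I_{\pm K}.$$
Its size and its parameter $\beta$ are both twice as large. With $v_j=v(I_j)$ and $\psi_j=\psi(I_j)$, Lemma 5 gives
$$v_j'\ge\tfrac12(v_{j-1}+v_{j+1})+\tfrac12|\psi_{j+1}-\psi_{j-1}|\quad(|j|<K),\qquad v'_{\pm K}\ge v_{\pm K}. \tag{13}$$
The gain from iterating (13) has the same source as the square-root growth of the maximal variation of a bounded martingale (Mertens & Zamir, 1977).

**Lemma 6.** *Suppose that (12) holds, that $K=2H$ for an integer $H\ge1$, and that $H\beta\ge4\varepsilon|I_j|>0$. Let $v_*=\min_jv_j$. After $H^2$ doublings, provided the size stays at most $N$, some member of the family has $v\ge v_*+H/40$.*

**Proof.** By (13), $v_j\ge v_*$ throughout. By (12), $\psi_H-\psi_{-H}\ge1/2$ throughout, so $\sum_{|j|<H}|\psi_{j+1}-\psi_{j-1}|\ge1/2$.

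Put $\omega_j=\cos(\pi j/(4H))$, $\rho=\omega_1$ and $Y=\sum_{|j|<K}\omega_j(v_j-v_*)$. We have $\omega_{\pm K}=0$, $\omega_{j-1}+\omega_{j+1}=2\rho\,\omega_j$, and $\omega_j\ge1/\sqrt2$ for $|j|\le H$. Hence (13) yields
$$Y'\ge\rho Y+\frac1{4\sqrt2}.$$
For $l\le H^2$ we have $\rho^l\ge1-\pi^2/32>2/3$. After $H^2$ doublings, therefore, $Y\ge H^2/10$. Since $\sum_j\omega_j\le4H$, the claim follows. □

**Proof of the lower bounds in Theorem 1.** Since $F^*\le|I|/2$ and $\gamma$ is arbitrary, it suffices to find an instance $I$ with $v(I)\ge c_0\Lambda(N,\varepsilon)$.

*Step 1: alternating majorities.* Put $b=\lfloor4\varepsilon N\rfloor+1$ and $q=\lfloor N/(4b)\rfloor$. Suppose first that $q\ge1$. Start with $qb$ agents at $\mathbf e$ and $(q-1)b$ at $0$. Then, $q$ times in succession, join a block of $2b$ agents placed at the minority site.

The final size is $(4q-1)b\le N$, and the imbalance alternates between $b$ and $-b$. By (12), each join changes $\psi$ by at least $1/2$. By Lemma 5, it increases $U$ by at least $qb/2$. Thus the final instance has $v\ge q/8$. Since $q\ge N/(8b)$,
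$$v\ge\tfrac1{320}\min\{N,1/\varepsilon\}. \tag{14}$$
If $q=0$, then $\min\{N,1/\varepsilon\}<20$. In that case two agents at different sites give $v\ge1/2$, and (14) holds again. This settles the case $\varepsilon=0$.

For $\varepsilon>0$, put $M=\lfloor1/(16\varepsilon)\rfloor\ge1$. If $\log N<5M$, then $\sqrt{\log N/\varepsilon}\le1/\varepsilon$, and (14) suffices.

*Step 2: repeated doubling.* Suppose that $\log N\ge5M$, and put $H=\lfloor\sqrt{\log N/(5M)}\rfloor\ge1$. We use $M$ stages. Stage $k$ starts from a family $I_j$, $|j|\le2H$, with imbalances $j\beta$ and size $4H\beta k$, where $\beta$ is even. For $k=1$, take any such family with $\beta=2$.

Since $k\le1/(16\varepsilon)$, Lemma 6 applies. It produces an instance $J_k$ of size $4H\beta'k$ and imbalance $j_0\beta'$, where $\beta'=2^{H^2}\beta$ and $|j_0|\le2H$. If $k<M$, then for each $|j|\le2H$ join to $J_k$ a block of $4H\beta'$ agents with imbalance $(j-j_0)\beta'$. Such a block exists because $|j-j_0|\le4H$ and $\beta'$ is even. The resulting family starts stage $k+1$.

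Joining a block does not decrease $U$. Hence
$$v(J_1)\ge\frac H{40},\qquad v(J_{k+1})\ge\frac k{k+1}\,v(J_k)+\frac H{40},$$
and induction gives $v(J_M)\ge H(M+1)/80$. The largest size used is
$$8HM\,2^{MH^2}\le2^{5MH^2}\le N,$$
so every step is admissible.

Finally, $H\ge\frac12\sqrt{\log N/(5M)}$ and $M\ge1/(32\varepsilon)$. Thus $v(J_M)$ is at least an absolute constant times $\sqrt{\log N/\varepsilon}$. The larger of this bound and (14) is at least $c_0\Lambda(N,\varepsilon)$. □

**Proof of the lower bound in Theorem 2.** Suppose that $\mathbb E\ell\le rF^*$ on all instances. Clearly $r\ge1$. Let $K=\lfloor\sqrt{\frac12\log N}\rfloor$, and assume $K\ge1$. Start from a family of size $2K$ with imbalances $2j$, $|j|\le K$, and double it $K^2$ times. The final size is $2K\,2^{K^2}\le N$. At every step,
$$0\le v_j\le r\,\frac{K-|j|}{2K}+\gamma. \tag{15}$$

In $I_{\pm K}$ we have $F^*=0$, so nobody moves and $\psi_K-\psi_{-K}=1$. Put $Y=\sum_{|j|<K}v_j$. Summing (13) gives
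$$Y'\ge Y-\tfrac12(v_{K-1}+v_{1-K})+\tfrac12\ge Y+\tfrac12-\frac r{2K}-\gamma.$$
On the other hand, (15) gives $Y\le rK/2+2K\gamma$ throughout. Comparing the two bounds after $K^2$ doublings and letting $\gamma\to0$, we get $K^2/2-rK/2\le rK/2$. Hence $r\ge K/2$. □

**Remark 2.** For some protocols the lower bounds need no switching. Consider a deterministic protocol that solves the problem on all fixed connected weighted graphs. Suppose that, when two networks are tied by one link of weight $a$, its trajectories converge pointwise as $a\to0$ to those of the separate networks. Length is lower semicontinuous under pointwise convergence, so Lemma 5 holds with a weak permanent link in place of the delayed one. The lower bounds then hold on fixed weighted graphs.

## 5. Examples

**Example 1 (the three-term protocol).** Take $X=\mathbb R$, $p_1=0$, $p_2=1$ and distance costs. The projection term vanishes, and the protocol of Qiu et al. (2016) becomes
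$$\dot x_i\in a(t)(x_j-x_i)-\alpha(t)\,\partial f_i(x_i),\qquad\{i,j\}=\{1,2\}.$$
Let $a=1$ on the intervals $[2k,2k+1)$ and $a=0$ elsewhere. Let $\alpha$ decrease to zero with $\int_0^\infty\alpha=\infty$. Then $x_1-x_2\to0$.

If $\ell$ were finite, both agents would converge to one point, which differs from at least one $p_i$. That agent would have speed $\alpha(t)$ on all late intervals without a link. The integral of $\alpha$ over these intervals diverges, a contradiction. Hence $\ell=\infty$, although $F^*=1$.

**Example 2 (centroid targets).** Take $X=\mathbb R$, one agent at $1$ and $n-1$ agents at $0$, so that $F^*=1$. Let the agents at $0$ join the first agent one at a time, with long pauses in between. If each group meets at the centroid of its starting points, the join that forms a group of size $k$ costs $2/k$. The total is $2\sum_{k=2}^n1/k$, which is of order $\log n$. Centroid targets therefore do not attain the order in Theorem 2.

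## 6. Conclusions

For agents that know neither their exact number nor the connectivity period, we have determined the order of the travel needed for constrained optimal consensus. In fixed dimension and for $\varepsilon\le1/16$, Problems 1 and 2 have the same three regimes.

| Tolerance | Order of $D_m$ and $R_m$ |
|---|---|
| $\varepsilon\ge1/\log N$ | $\sqrt{\log N/\varepsilon}$ |
| $1/N\le\varepsilon\le1/\log N$ | $1/\varepsilon$ |
| $0\le\varepsilon\le1/N$ | $N$ |

Two questions remain open. One is whether the factor $m$ in the $1/\varepsilon$ terms of (3) and (4) is necessary. The other is whether anonymous agents with bounded memory can attain the same orders.
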